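# Zero-Error and Perfect-Secrecy Capacities of Secure Adaptive Group Testing with $K=o(N)$ Defectives and Positive Feedback Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Group Testing* (GT), $K$ defective items are to be found among $N$ by testing pools of items. In *Secure Adaptive GT*, an eavesdropper sees each outcome with probability $\delta$, and the lab may privately send the mixer of the pools an average of $R_f$ bits per test. Cohen, Cohen and Gurewitz showed that for bounded $K$, with weak secrecy and vanishing error, the capacity is $\min\{1,1-\delta+R_f\}$.

We consider the same model, with noiseless tests, known $K$ and any $R_f>0$. We prove that this capacity holds for every $K=o(N)$, with a strong converse. It is attained on a single batch, in expected polynomial time, with zero error, and with unnormalized leakage that vanishes under every prior. We also determine the price of perfect secrecy: for $\delta>0$ and vanishing error, the capacity is $\min\{1,R_f\}$. Thus one feedback bit per test asymptotically suffices to make the entire outcome sequence independent of the defective set, at no cost in rate.

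These results follow from finite-length bounds. For $R_f<\delta<1$, the same bounds give the optimal leakage exponent at rates slightly below capacity and, when $K=o(\log N/(\log\log N)^2)$, the second-order term in the number of tests.

## I. Introduction

*Group Testing* (GT) goes back to Dorfman's proposal to screen blood samples in pools [3]. A pool tests positive exactly when it contains a defective item. Finding $K$ defectives among $N$ items therefore takes at least
$$L=\log\binom NK$$
tests, and fully adaptive algorithms approach this number whenever $K=o(N)$ [4], [5].

The outcomes may be sensitive. *Secure GT* [2] requires that an eavesdropper, Eve, who obtains a fraction $\delta$ of them learn almost nothing about the items. In *Secure Adaptive GT* (SAGT), introduced by Cohen, Cohen and Gurewitz [1], the lab also has a private link of rate $R_f$ to the mixer who prepares the pools. Their main theorem states that, for $K=O(1)$,
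$$\frac{(1+\varepsilon)K\log N}{C_s},\qquad C_s=\min\{1,1-\delta+R_f\},$$
tests per batch suffice. The error probability vanishes, the leakage per test vanishes (weak secrecy), and decoding is by maximum likelihood.

In their algorithm the link carries only random keys. No algorithm of this kind can reach $C_s$ for all sublinear $K$ (see Section IV-C), so the pools must react to outcomes. Doing so consumes part of the link. It also creates a new source of leakage, since the course of an adaptive search usually depends on where the defectives lie.

### Main Contribution

We give an SAGT algorithm whose adaptive steps leak nothing and cost only $O(K\log\log(N/K))$ tests and feedback bits. For $R_f>0$ and $K=o(N)$, it leads to the following results.

1. The capacity is $C_s$. It is attained with zero error, with strong secrecy under every prior, and in expected polynomial time. Above $C_s$, the success probability of any weakly secure algorithm tends to zero.
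2. With perfect secrecy and vanishing error, the capacity is $\min\{1,R_f\}$ for every $0<\delta\le1$.
3. In the ranges given in Corollary 2, we obtain the optimal leakage exponent and the second-order number of tests.

The algorithm places almost every defective alone in a group, and then reads its identity through a pad. The difficulty is the choice of groups. Testing publicly fixed groups exposes how the defectives are spread. Private random groups hide this, but the lab then needs about $\log N$ bits, rather than $\log(N/K)$, to name a member of a group.

We cut the population at a small random sample *of the defectives themselves*. The resulting intervals are mostly short, and the numbers of defectives in them have the same law for every defective set. A hash function of limited independence protects the few groups that still hold several defectives. The pad is a shift-register sequence, selected partly by the lab and partly by the mixer.

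Section II defines the model, Section III discusses related work, and Section IV states the results. Section V gives the main construction, Section VI the converse, and Section VII the zero-error algorithm. Section VIII derives the asymptotic statements, and Section IX concludes.

## II. Problem Formulation

The items are $[N]=\{1,\dots,N\}$, and the defective set $S$ has known size $K$, where $1\le K\le N/2$. Logarithms are binary. Put
$$\ell=\max\{256,\lceil\log(N/K)\rceil\}.$$
Then $N\le K2^\ell$ and $L=K\ell+O(K)$. We make no attempt to optimize constants.

An *SAGT algorithm* performs a fixed number $T$ of tests. Before test $t$, the lab sends a symbol $F_t$ from a fixed alphabet $\mathcal F_t$, chosen as a randomized function of $Y^{t-1}$ and $F^{t-1}$. As in [1], the constraint is
$$\sum_{t=1}^T\log|\mathcal F_t|\le TR_f .$$
Only the total is restricted, and we use this freedom to send keys in bursts. The mixer chooses an arbitrary pool $X_t\subseteq[N]$ from $F^t$ and its private randomness. The outcome $Y_t$ is $1$ if $X_t\cap S\neq\emptyset$, and $0$ otherwise. The parties share no randomness in advance. Finally, the lab outputs an estimate $\hat S(Y^T,F^T)$.

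Eve knows the algorithm and observes $Z=(\mathcal E,Y_{\mathcal E})$. The random set $\mathcal E\subseteq[T]$ is independent of $S$ and of the parties' randomness. We write
$$J=T-|\mathcal E|$$
for the number of outcomes she misses. In the *erasure model* of [1], each test belongs to $\mathcal E$ independently with probability $\delta$.

**Definition 1.** The *error probability* and the *leakage* of an algorithm are
$$P_e=\max_S\Pr(\hat S\ne S\mid S),\qquad \sigma=\min_Q\max_S d_{\rm TV}(P_{Z|S},Q).$$
The algorithm is *perfectly secure* if $\sigma=0$.

If $\sigma\le1/2$, then under every prior on $S$,
$$I(S;Z)\le4\sigma T+2h_b(\sigma),\tag{1}$$
where $h_b$ is the binary entropy. Indeed, $Z$ takes at most $3^T$ values. By coupling and Fano's inequality, the entropy of each $P_{Z|S}$, and of any mixture of them, is within $\sigma T\log3+h_b(\sigma)$ of the entropy of the optimal $Q$.

## III. Related Work

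The closest result is the theorem of [1] quoted above. That paper also proves a weak converse, outlines a test-by-test variant, and asks how the link should be used when zero error is required. We know of no earlier extension of its capacity result to growing $K$. Without feedback, [2] obtains capacity $1-\delta$ for bounded $K$, and an efficient algorithm with a suboptimal constant for general $K$ and $\delta<1/2$.

Without secrecy, two stages attain the counting bound for $K\sim N^\theta$, $0<\theta<1$ [6], [7]. In the same regime, non-adaptive algorithms with vanishing error need
$$(1-o(1))\max\{L,\ K\log K/\ln2\}\tag{2}$$
tests [8], [9].

Several of our tools are known. Isolating defectives and then reading their labels underlies GROTESQUE [10], SAFFRON [11] and the algorithm of Wang and Guruswami [12]. Finishing with a search for the few remaining defectives appears in [6]. Our search routine is binary splitting in the style of Hwang [4], and our collision check uses Berger's code [13]. Lemma 5 adapts the splitting procedure of D'yachkov, Vorobyev, Polyanskii and Shchukin [14]. The hash in Lemma 1 is a standard construction, related to the MDS key expansion in [1].

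In communication, the wiretap channel with rate-limited secure feedback was studied in [15], and the key length needed for perfect secrecy is due to Shannon [16]. Yang, Schaefer and Poor [17] found the second-order rate of semi-deterministic wiretap channels. Our converse is a hypothesis-testing argument in their spirit. The pad comes from the small-bias generator of Alon, Goldreich, Håstad and Peralta [18]. Small-bias pads were used for encryption in [19], and explicit rate-optimal binary secret sharing appears in [20]. Such codes cannot be applied to GT directly, because the mixer does not know the message.

## IV. Main Results

Theorems 1–3 hold for all $1\le K\le N/2$ and every distribution of $\mathcal E$.

### A. Direct (Sufficiency)

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $\Delta=cK\log\ell$, and suppose that $T\ge L+\Delta$ and $TR_f\ge\Delta$. Then there is an SAGT algorithm with $T$ tests and $P_e\le(K\ell)^{-2}$ that either outputs $S$ or declares failure, and satisfies*
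$$\sigma\le\mathbb E\min\left\{1,\ T\,2^{-(J+TR_f-L-\Delta)/2}\right\}.\tag{3}$$
*If moreover $TR_f\ge L+\Delta$, the distribution of the whole sequence $Y^T$ does not depend on $S$.*

**Theorem 2.** *There is an absolute constant $c'$ with the following property. Let $\Delta'=c'K\sqrt\ell\log\ell$, and suppose that $T\ge L+\Delta'$ and $TR_f\ge\Delta'$. Then there is an SAGT algorithm with $T$ tests, $P_e=0$ and*
$$\sigma\le\mathbb E\min\left\{1,\ T\,2^{-(J+TR_f-L-\Delta')/2}\right\}+(K\ell)^{-2}.$$

The proofs are in Sections V and VII. Neither algorithm depends on the distribution of $\mathcal E$. Both run in expected time polynomial in $N$ and $T$, given one fixed public matrix. A uniformly random matrix is suitable with probability at least $1-1/\ell$.

### B. Converse (Necessity)

Let $P_c$ be the probability of correct decoding when $S$ is uniform, so that $P_c\ge1-P_e$.

**Theorem 3.** *Let $S$ be uniform, let $\gamma>0$, and put $p_\gamma=\Pr(J+TR_f\le L-\gamma)$. Every SAGT algorithm satisfies $P_c\le2^{T-L}$ and*
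$$\sigma\ge\frac{P_c-2^{-\gamma}}{1+2^{-\gamma}}\,p_\gamma,\qquad I(S;Z)\ge\gamma P_c\,p_\gamma-1.\tag{4}$$

The proof is in Section VI. Both (3) and (4) compare $L$ with $J+TR_f$, the number of bits that the lab holds and Eve lacks.

### C. Secrecy capacity in SAGT

We now take the erasure model, fix $\delta$ and $R_f>0$, and let $N\to\infty$. The *rate* of an algorithm is $L/T$. The following corollaries are proved in Section VIII.

**Corollary 1.** *Let $K=o(N)$, $0\le\delta\le1$ and $0<\varepsilon<1$.*

*(a) For large $N$, $T=\lceil(1+\varepsilon)L/C_s\rceil$ tests suffice for $P_e=0$, with $I(S;Z)\to0$ uniformly over all priors. Conversely, if $T\le(1-\varepsilon)L/C_s$ and $I(S;Z)=o(L)$ for uniform $S$, then $P_c\to0$.*

*(b) Let $\delta>0$. For large $N$, $T=\lceil(1+\varepsilon)L/\min\{1,R_f\}\rceil$ tests suffice for $\sigma=0$, with $P_e\to0$. Conversely, if $T\le(1-\varepsilon)L/\min\{1,R_f\}$ and $\sigma=0$, then $P_c\to0$.*

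For bounded $K$ we have $L\sim K\log N$, so part (a) contains the main theorem of [1] for every $R_f>0$. The case $R_f=0$ is the non-adaptive problem, which we do not treat.

Feedback about outcomes is essential here. If the feedback is independent of the outcomes, then fixing all the randomness leaves a non-adaptive design, to which (2) applies. For $K\sim N^\theta$ with $\theta>\ln2/(C_s+\ln2)$, that bound exceeds $L/C_s$ by a constant factor.

Let $D(\cdot\|\cdot)$ be the binary divergence and $\Phi$ the standard normal distribution function.

**Corollary 2.** *Let $0<\delta<1$, and consider algorithms with $P_e\le(K\ell)^{-2}$.*

*(a) Let $K=o(N)$ and $L/T\to R\in(0,1)$. If $\rho=1+R_f-R$ satisfies*
$$\delta<\rho\le\frac{\sqrt2\,\delta}{1-\delta+\sqrt2\,\delta},$$
*then the least achievable leakage is $2^{-TD(\rho\|\delta)+o(T)}$.*

*(b) Let $R_f<\delta$ and $K=o(\log N/(\log\log N)^2)$. For fixed $\sigma_0\in(0,1)$, the least number of tests that allows $\sigma\le\sigma_0$ is*
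$$\frac L{C_s}+\sqrt{\frac{\delta(1-\delta)L}{C_s^3}}\;\Phi^{-1}(1-\sigma_0)+o(\sqrt L).$$

## V. Code Construction and a Proof for Theorem 1

Set
$$\lambda=\lceil\log\ell\rceil,\quad f=\lfloor K/\ell\rfloor,\quad n=K-3f,\quad w=\ell+10\lambda,\quad v=\lceil\log(w+1)\rceil .$$
The algorithm will read $n$ labels of $w$ bits each, and tolerate $O(f)$ exceptions. Since $\ell\ge256$, we have $w\le2\ell$ and $fw\le2K$. Also $K<(f+1)\ell$ and $nw\le L+O(K\lambda)$. If $f\ge1$, then
$$f\ge K/(2\ell),\qquad eN/f\le2e\ell\,2^\ell\le2^w/\ell.\tag{5}$$

The empty pool is always negative and the full pool is always positive. The mixer can therefore transmit a bit with one test. We call this a *signalling test*.

### A. Codebook Generation

**Lemma 1.** *There is a random map $h:[N]\to\{0,1\}^w$, specified by a seed of $8fw$ uniform bits, that is injective if $f=0$ and takes independent uniform values on any $4f$ items if $f\ge1$.*

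*Proof.* If $f=0$, then $N<\ell2^\ell\le2^w$, and we use binary expansions. Otherwise, identify $\{0,1\}^w$ with a field $\mathbb F$. Fix public vectors $g_1,\dots,g_N\in\mathbb F^{8f}$, any $4f$ of which are linearly independent. By (5), uniformly random vectors lack this property with probability at most
$$\binom N{4f}2^{4fw}\,2^{-8fw}\le\left(\frac{eN}{f2^w}\right)^{4f}\le\frac1\ell .$$
Let $h(x)$ be the inner product of $g_x$ with a uniform seed in $\mathbb F^{8f}$. ∎

### B. Key Generation

The lab sends the seed of $h$ and independent uniform keys $\kappa_1,\dots,\kappa_n\in\{0,1\}^v$. The parties also need a pad $b=(b_1,\dots,b_n)$ with $b_i\in\{0,1\}^w$, which may be too long for the link. For this we use the generator of [18].

**Lemma 2.** *Let $d\ge2$ and $M\ge2d$. Let $s=(s_0,\dots,s_{M-1})$ be a binary linear recurring sequence. Its characteristic polynomial $\varphi$ is uniform among the irreducible polynomials of degree $d$, and its initial state is an independent uniform nonzero vector.*

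*(i) For any set $\mathcal D$ of coordinates, $s_{\mathcal D}$ is within total variation distance $M2^{|\mathcal D|/2-d}$ of uniform.*

*(ii) The first $2d$ bits determine $s$, and they are uniform on a set of at least $2^{2d}/(4d)$ strings. Membership in this set can be decided, and $s$ computed, in polynomial time.*

*Proof.* There are at least $2^d/(2d)$ irreducible binary polynomials of degree $d$. For a nonempty set $U$ of coordinates, put $p_U(x)=\sum_{j\in U}x^j$. The parity $\sum_{j\in U}s_j$ is a linear form in the initial state, whose coefficients are those of $p_U\bmod\varphi$. Given $\varphi$, the mean of $(-1)^{\sum_{j\in U}s_j}$ is therefore $1$ if $\varphi$ divides $p_U$, and $-1/(2^d-1)$ otherwise.

At most $M/d$ choices of $\varphi$ divide $p_U$. So the unconditional mean has absolute value at most $2M2^{-d}$. Parseval's identity and the Cauchy–Schwarz inequality give (i).

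A nonzero sequence with irreducible characteristic polynomial $\varphi$ has minimal polynomial $\varphi$. The Berlekamp–Massey algorithm [21] recovers it from $2d$ terms, and irreducibility is decidable in polynomial time. There are at least $(2^d-1)2^d/(2d)$ equally likely pairs of polynomial and state, which gives (ii). ∎

Besides establishing the pad and performing $nw$ *payload tests*, the algorithm uses at most $\Delta_0$ tests and $\Delta_0$ feedback bits, for an integer $\Delta_0=O(K\lambda)$. These are counted at the end of Section V-C. The resources left for the pad are
$$a=\lfloor TR_f\rfloor-\Delta_0\ \text{ feedback bits},\qquad a'=T-nw-\Delta_0\ \text{ tests}.$$
If $c$ is large enough, then $a,a'\ge2$, and $TR_f\ge L+\Delta$ implies $a\ge nw$.

If $a\ge nw$, the lab simply sends a uniform pad. Otherwise, put $d=\lfloor(a+a')/2\rfloor$ and $M=2d+nw\le2T$, and proceed as follows.

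1. The lab draws a sequence as in Lemma 2, sends its first $\min\{a,2d\}$ bits, and discards the rest.
2. The mixer draws $s$ from the distribution of Lemma 2 conditioned on this prefix.
3. The mixer transmits the rest of the first $2d$ bits of $s$, unencrypted, in at most $a'$ signalling tests.
4. Both parties take the last $nw$ bits of $s$ as the pad $b$.

Then $s$ has exactly the distribution of Lemma 2. Step 2 is done by trying uniform completions of the prefix to $2d$ bits. By Lemma 2(ii), the expected number of trials, averaged over the prefix, is at most $4d$.

### C. Testing

We use three routines.

**Search.** The mixer holds a list of disjoint sets of items, divided into $m$ blocks of $2^r$ sets each. It seeks the first $j$ positive sets. It tests the union of the sets in the current block that have not yet been found. After a negative outcome, it moves to the next block. After a positive outcome, it locates the first positive one of these sets with $r$ halving tests, and repeats. The lab feeds back every outcome.

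Within $m+j(r+1)$ tests, the routine finds the required sets or shows that fewer than $j$ exist. We extend it with empty pools to exactly this length. Its outcomes depend only on which positions in the list are positive.

**Sample$(V,j)$**, for $j\le|S\cap V|$. The mixer lists all $N$ items, as singletons, in a fresh private uniformly random order. It replaces the items outside $V$ by empty sets, and appends empty sets to form $K$ blocks of size $2^\ell$. It then runs Search for $j$ positive sets, using $K+j(\ell+1)$ tests.

The positive positions form a uniform subset of $[N]$ of size $|S\cap V|$, independent of the relative order of the defectives. Hence *the law of the outcomes depends on $S$ and $V$ only through $|S\cap V|$, and the mixer obtains a uniform $j$-subset of $S\cap V$ that is independent of the outcomes.*

**Send.** By (5), a set of $j\in\{f,8f\}$ items can be encoded in $jw$ bits. The mixer adds a fresh uniform key supplied by the lab, and transmits the sum by signalling tests. These outcomes are uniform and independent of everything that precedes the routine.

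The algorithm has three phases.

**Phase 1 (grouping).** The mixer runs Sample$([N],f)$ and Sends the result. These $f$ defectives are the *pivots*. Removing them divides $[N]$, in its natural order, into $f+1$ possibly empty *intervals*, known to both parties.

The mixer privately gives each item an independent uniform colour out of $2^{9\lambda}$ colours. A *bucket* consists of the items of one colour in one interval. Using Search with one block per interval, the mixer finds the first $n$ positive buckets $B_1,\dots,B_n$. The outcomes tell the lab which interval contains each $B_i$. If there are fewer than $n$ positive buckets, failure is declared and all later pools are empty.

**Phase 2 (reading).** The keys and the pad are generated, independently of Phase 1. An item $x\in B_i$ receives the label $\omega(x)=h(x)\oplus b_i$ and the codeword
$$\Big(\omega(x),\ \ \kappa_i\oplus|\omega(x)|,\ \ \overline{\kappa_i\oplus|\omega(x)|}\Big).\tag{6}$$
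Here $|\cdot|$ is the Hamming weight written in $v$ bits, and the bar denotes the bitwise complement.

The buckets are processed in order. Bucket $B_i$ is given $w$ payload tests and $2v$ *check tests*, and each of its items joins the tests in which its codeword has a one. The lab then feeds back one bit, which *accepts* or *rejects* the bucket by the rule of Section V-D. That rule accepts only buckets with exactly one defective.

**Phase 3 (completion).** Suppose that at most $6f$ buckets were rejected. Let $V$ be the set of items that are neither pivots nor members of the first $n-6f$ accepted buckets. It contains exactly
$$K-f-(n-6f)=8f$$
defectives. The mixer runs Sample$(V,8f)$ and Sends the result.

Conditionally on Phases 1 and 2, the outcomes of Phase 3 have a fixed law, which depends only on $N$ and $K$. If more than $6f$ buckets were rejected, failure is declared. The mixer then draws a string from this same law and transmits it by signalling tests.

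Any tests that remain are empty. Every step has a predetermined length, so the feedback alphabets are fixed in advance. The calls to Sample and Send, the seed of $h$ and the acceptance bits cost $O(K+fw)=O(K)$ tests and feedback bits. The bucket search, the keys $\kappa_i$ and the check tests cost $O(K\lambda)$. This gives $\Delta_0=O(K\lambda)$, so both budgets are respected.

### D. Decoding at the Legitimate Receiver

Let $(y,u,u')$ be the outcomes for $B_i$, split as in (6). The lab accepts the bucket if and only if

1. $u'=\bar u$,
2. $u\oplus\kappa_i=|y|$, and
3. exactly one item $x$ in the interval of $B_i$ satisfies $h(x)=y\oplus b_i$.

Call a non-pivot defective *ambiguous* if another item in its interval has the same value of $h$.

**Lemma 3.** *An accepted bucket contains exactly one defective, namely the item in condition 3. A bucket with exactly one defective is accepted unless that defective is ambiguous.*

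*Proof.* The bucket is positive. By condition 1, the labels of all its defectives have the same weight, which is $u\oplus\kappa_i$. Each of these labels is bitwise at most $y$, so by condition 2 each equals $y$. Condition 3 now gives the first claim. The second claim follows directly from (6). ∎

Unless failure was declared, the lab outputs the pivots, the items identified in accepted buckets, and the set received in Phase 3. Their union is $S$.

### E. Reliability

**Lemma 4.** *For every $S$, failure is declared with probability at most $(K\ell)^{-2}$.*

*Proof.* Call an interval *heavy* if it has at least $4\ell^2$ defectives, and *light* otherwise. Call it *long* if it has more than $\Lambda=4\ell^32^\ell$ items, and *short* otherwise. There are fewer than $N/\Lambda\le K/(4\ell^3)$ long intervals. So the intervals that are both light and long hold at most $f$ defectives in total.

Call a non-pivot defective $x$ *shadowed* if $h(x)=h(z)$ for some item $z$ in its interval that is either non-defective or smaller than $x$. Consider three events.

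- $E_1$: more than $f$ defectives lie in heavy intervals.
- $E_2$: more than $f$ defectives in light intervals share a bucket with a smaller defective.
- $E_3$: more than $f$ defectives in short intervals are shadowed.

Suppose that none of them occurs. There are $K-f$ non-pivot defectives, so at least $K-3f=n$ buckets are positive, and Phase 1 succeeds.

The buckets $B_1,\dots,B_n$ hold at most $n+2f$ defectives, so at most $2f$ of them hold more than one. In any class of two or more items with the same interval and hash value, at least half of the defectives are shadowed. Short intervals thus contain at most $2f$ ambiguous defectives. Long intervals contain at most $2f$ defectives altogether. By Lemma 3, at most $6f$ buckets are rejected, and no failure is declared. It remains to bound the three probabilities.

*The event $E_1$.* It can occur only if $K\ge4\ell^2$, and then (5) applies. Cut the sorted set $S$ into runs of $\ell^2$ consecutive defectives, ignoring an incomplete last run. A heavy interval with $k$ defectives contains at least $k/\ell^2-2\ge k/(2\ell^2)$ whole runs. Hence $E_1$ implies that at least $j=\lceil K/(2\ell^3)\rceil$ runs contain no pivot.

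The pivots are a uniform $f$-subset of $S$. They miss $j$ given runs with probability at most $\exp(-j\ell^2f/K)\le e^{-j\ell/2}$. There are at most $(eK/(\ell^2j))^j\le(2e\ell)^j$ ways to choose the runs. Since $K\ell\le2j\ell^4$,
$$\Pr(E_1)\le\big(2e\ell\, e^{-\ell/2}\big)^j\le\ell^{-9j}\le\frac4\ell\,(K\ell)^{-2}.$$

*The event $E_2$.* Fix the pivots and reveal the colours in increasing order of the items. Whatever the earlier colours, a defective in a light interval joins the bucket of a smaller defective with probability at most $4\ell^22^{-9\lambda}\le4\ell^{-7}$. Using $K<(f+1)\ell$,
$$\Pr(E_2)\le\binom K{f+1}(4\ell^{-7})^{f+1}\le\ell^{-5(f+1)}\le\frac1\ell\,(K\ell)^{-2}.$$

*The event $E_3$.* It is impossible if $f=0$, since $h$ is then injective. Otherwise fix the pivots, $f+1$ defectives in short intervals, and a possible witness $z$ for each. At most $2f+2\le4f$ items are involved, so their hash values are independent and uniform.

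Reveal the values of the non-defectives first, and then those of the defectives in increasing order. Each chosen defective must repeat a value revealed before its own. So all $f+1$ equalities hold with probability $2^{-w(f+1)}$. Each defective has at most $\Lambda$ possible witnesses, and $\Lambda2^{-w}\le4\ell^{-7}$. The bound for $E_2$ therefore holds for $E_3$ as well.

The three bounds sum to less than $(K\ell)^{-2}$. ∎

### F. Information Leakage at the Eavesdropper

Let $\nu$ list the numbers of defectives in all the buckets, indexed by interval number and colour.

*Phase 1 leaks nothing.* The outcomes of Sample have a fixed law. The ranks of the pivots within $S$ form a uniform $f$-subset of $[K]$, independent of those outcomes. These ranks determine the number of defectives in each interval. Given those numbers, $\nu$ consists of independent multinomial vectors. The outcomes of Send are uniform and independent of all this, and the outcomes of the bucket search are a function of $\nu$. Hence the joint law of $\nu$ and the Phase 1 outcomes does not depend on $S$.

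The vector $\nu$ determines whether Phase 1 fails. If it does, all later outcomes are zero. If it does not, the Phase 3 outcomes have a fixed law independent of the past, whichever buckets are rejected. So only Phase 2 remains to be examined. Its pools do not depend on the acceptance bits.

Fix $S$ and a successful realization of Phase 1. Call $B_i$ *crowded* if it has at least two defectives. The $n$ buckets are positive and hold at most $n+2f$ defectives. So there are at most $2f$ crowded buckets, and together they hold at most $4f$ defectives.

*A uniform pad leaks nothing.* Define an *ideal* experiment in which the pad, and the bits signalled while generating it, are independent and uniform. Condition on the signalled bits and on the pads of the crowded buckets. By Lemma 1, the labels of the defectives in crowded buckets are independent and uniform. Now condition on $h$ as well. The defective in each other bucket still has an independent uniform label, because of its own pad $b_i$.

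Thus the labels of all defectives in $B_1,\dots,B_n$ are independent and uniform. They are also independent of the signalled bits and of the keys $\kappa_i$. By (6), the law of the Phase 2 outcomes depends only on $\nu$. Consequently, in the ideal experiment $Y^T$ has the same law for every $S$.

If $a\ge nw$, the actual experiment is the ideal one. This proves the last assertion of Theorem 1, and also (3) in that case.

*The shift-register pad leaks little.* Suppose that $a<nw$, and condition also on $\mathcal E$. Let $\mathcal D$ consist of the coordinates of $s$ that are signalled in a test of $\mathcal E$, or mask a payload test of $\mathcal E$, or belong to the pad of a crowded bucket. Then
$$|\mathcal D|\le|\mathcal E|+2fw\le T-J+4K.$$

For a bucket with a single defective $x$, put $\kappa_i'=\kappa_i\oplus|\omega(x)|$. For a crowded bucket, put $\kappa'_i=\kappa_i$. In both experiments $\kappa'$ is uniform, and $h$, $\kappa'$ and $s$ are mutually independent. In both, Eve's view of Phase 2 is the same function of $(h,\kappa',s_{\mathcal D})$. By Lemma 2(i), her views in the two experiments are within distance $2T\,2^{|\mathcal D|/2-d}$.

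Finally, if $c$ is large enough,
$$2d-|\mathcal D|\ge J+TR_f-nw-2\Delta_0-2-4K\ge J+TR_f-L-\Delta+2 .$$
Take $Q$ to be the ideal law of $Z$, and average over Phase 1 and $\mathcal E$. This gives (3), and completes the proof of Theorem 1. ∎

## VI. Converse (Necessity)

We prove Theorem 3. Once both parties' randomness is fixed, $\hat S$ is a function of $Y^T$. At most $2^T$ sets are then decoded correctly, so $P_c\le2^{T-L}$, as in [5].

For an observation $z$, let $\mathcal L(z)$ be the set of all decoder outputs obtained by filling in the missing outcomes and the feedback in every possible way. Then $|\mathcal L(z)|\le2^{J+TR_f}$. Let $\mathcal G$ be the set of observations with $J+TR_f\le L-\gamma$, and let
$$\mathcal A=\{Z\in\mathcal G,\ S\in\mathcal L(Z)\}.$$
Correct decoding implies $S\in\mathcal L(Z)$, and it is independent of $\mathcal E$. Hence
$$P_{SZ}(\mathcal A)\ge P_c\,p_\gamma .$$
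On the other hand, $S$ is uniform, so every distribution $Q$ satisfies
$$(P_S\times Q)(\mathcal A)\le2^{-\gamma}Q(\mathcal G).$$

For the optimal $Q$ in Definition 1, we have $d_{\rm TV}(P_{SZ},P_S\times Q)\le\sigma$, and in particular $Q(\mathcal G)\le p_\gamma+\sigma$. Therefore
$$\sigma\ge P_c\,p_\gamma-2^{-\gamma}(p_\gamma+\sigma),$$
which is the first inequality in (4).

For the second, take $Q=P_Z$. Apply data processing to the indicator of $\mathcal A$, and use $D(p\|q)\ge p\log(1/q)-1$. ∎

## VII. Secure Test Design with Zero Error

To prove Theorem 2, we switch to a deterministic procedure as soon as failure becomes certain. This procedure need not be secure, but it must fit into the remaining tests and use little feedback. Put $\mu=\lceil\sqrt\ell\rceil$. A *slot* consists of $\mu'=\mu+\lceil\log(\mu+1)\rceil$ tests, followed by one feedback symbol with $\mu+2$ possible values.

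**Lemma 5.** *If the mixer knows a set $V$ that contains $k\le K$ defectives, the lab can always identify them within $k\mu+3K$ slots.*

*Proof.* Divide $[N]$ publicly into at most $K$ cells of size at most $2^\ell$. Within its cell, give each item a distinct address made of $\mu$ digits of $\mu$ bits each. Encode a digit by appending its number of zeros in binary. The resulting codewords are nonzero, and none is bitwise at most another [13]. So an OR of codewords is a codeword exactly when they are all equal.

The mixer maintains groups of items, initially the intersections of the cells with $V$. Each group has a current digit, initially the first. The defectives in a group agree on all earlier digits, and the lab knows these digits and the cell. The groups are served in a fixed order. In a slot, the items of one group are tested according to the codeword of their current digit, and the lab reports which of three cases occurred.

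- *The outcome is zero.* The group has no defective and is discarded.
- *The outcome is a codeword.* The lab learns the common digit, and the group advances. After the last digit, its unique defective is known.
- *Neither.* The next slot tests the complemented digit. Some bit of the digit is positive in both slots, and the lab names it. The mixer splits the group by this bit into two positive groups.

The first case occurs at most $K$ times, since it applies only to initial groups. The second occurs at most $k\mu$ times. The third occurs at most $k$ times and takes two slots each time. ∎

*Proof of Theorem 2.* Let $\Delta_1=O(K\sqrt\ell\log\ell)$ be an integer, chosen below. Run the algorithm of Theorem 1 with $T-\Delta_1$ tests and $TR_f-\Delta_1$ feedback bits, and append $\Delta_1$ empty tests. Starting at the scheduled time of the first payload test, mark out a window of slots, and reserve an additional feedback symbol for each slot.

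If Phase 1 fails, or when a $(6f+1)$-th bucket is rejected, both parties know it. They abandon the algorithm and start the procedure of Lemma 5 at the next slot. The set $V$ consists of all items outside the $A$ buckets accepted so far. It contains $K-A$ defectives, and the lab already knows the other $A$.

At most $7f$ buckets have been rejected at that point. This is clear if $f\ge1$. If $f=0$, no bucket is ever rejected, since none is crowded and $h$ is injective. Counted from the start of the window, the procedure therefore ends within
$$(A+7f)(w+2v)+\big((K-A)\mu+3K+1\big)\mu'\le K\ell+O(K\sqrt\ell\log\ell)$$
tests. The right-hand side does not depend on $A$, and we take it as the length of the window. The reserved symbols then cost $O(K\sqrt\ell\log\ell)$ bits.

From the start of the window, at least $nw+\Delta_1\ge K\ell-3K+\Delta_1$ tests are available. A suitable $\Delta_1=O(K\sqrt\ell\log\ell)$ thus covers both the window and its feedback, and $P_e=0$.

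By Lemma 4, for every $S$ the modification changes $Y^T$ with probability at most $(K\ell)^{-2}$. Eve misses at least $J-\Delta_1$ of the first $T-\Delta_1$ outcomes. The leakage bound now follows from (3) whenever $\Delta'\ge\Delta+2\Delta_1$. ∎

## VIII. Asymptotic Analysis

Here $J$ is binomial with parameters $T$ and $1-\delta$. If $K=o(N)$, then $\ell\to\infty$, $L\sim K\ell$, and $\Delta,\Delta'=o(L)$.

*Proof of Corollary 1.* In the direct part of (a), $T=\Theta(L)$ and $\mathbb E[J+TR_f]\ge(1+\varepsilon)L$. By Hoeffding's inequality, $J+TR_f\ge(1+\varepsilon/2)L$ except with probability $2^{-\Omega(L)}$. Theorem 2 gives $P_e=0$ and $\sigma=O(T^{-2})$, and (1) gives $I(S;Z)\to0$.

If $C_s=1$, the converse follows from $P_c\le2^{T-L}$. Otherwise $\mathbb E[J+TR_f]\le(1-\varepsilon)L$, so $p_\gamma\to1$ for $\gamma=\varepsilon L/2$. The second inequality in (4) then forces $P_c\to0$.

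The direct part of (b) is the last assertion of Theorem 1. If $R_f\ge1$, the converse again follows from $P_c\le2^{T-L}$. Otherwise take $\gamma=L-TR_f\ge\varepsilon L$. Then $p_\gamma=\delta^T>0$, so $\sigma=0$ and (4) give $P_c\le2^{-\gamma}$. ∎

*Proof of Corollary 2.* (a) We have $J+TR_f-L=\rho T-|\mathcal E|+o(T)$. Take $\gamma=1$ in (4). The standard estimate for a binomial tail gives $\sigma\ge2^{-TD(\rho\|\delta)-o(T)}$.

For the upper bound, put
$$\tau=\log\frac{\rho(1-\delta)}{\delta(1-\rho)} .$$
The hypothesis on $\rho$ says that $0<\tau\le1/2$. Hence $\min\{1,2^{x/2}\}\le2^{\tau x}$ for all real $x$, and (3) yields
$$\sigma\le2^{o(T)}\,2^{-\tau\rho T}(1-\delta+\delta2^\tau)^T=2^{-TD(\rho\|\delta)+o(T)}.$$

(b) Here $C_s=1-\delta+R_f<1$ and $\Delta=o(\sqrt L)$. Fix a real $x$, and put $T=\lceil L/C_s+x\sqrt L\rceil$ and $\gamma=L^{1/4}$. By (3) and (4), the least achievable leakage lies between $p_\gamma-o(1)$ and
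$$\Pr(J+TR_f\le L+\Delta+2\gamma)+T2^{-\gamma}.$$
By the central limit theorem, both quantities tend to
$$1-\Phi\left(x\sqrt{\frac{C_s^3}{\delta(1-\delta)}}\right).$$
Since $p_\gamma$ is non-increasing in $T$, the lower bound also covers every smaller number of tests. Comparing the limit with $\sigma_0$ proves the claim. ∎

## IX. Conclusions

For every positive feedback rate and every $K=o(N)$, the capacity of SAGT is $\min\{1,1-\delta+R_f\}$, even with zero error and strong secrecy under every prior. For $\delta>0$, perfect secrecy with vanishing error has capacity $\min\{1,R_f\}$. Both results rest on a grouping procedure that uses $o(L)$ tests and feedback bits, and whose outcomes are independent of the defective set.

Our algorithms give zero error or zero leakage, but not both at once. We do not know whether both are possible at rate $\min\{1,R_f\}$ for all $K=o(N)$. We also leave open the second-order term for larger $K$, and how far the number of adaptive rounds can be reduced.
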